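# Delay-Aware Uplink Fronthaul Allocation in Weakly Coupled Cloud Radio Access Networks: Cost Expansion and Optimality Gaps at Fixed Slot Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study delay-aware fronthaul allocation in the uplink of a cloud radio access network with zero-forcing detection. The number of cells is fixed, the fading is Rayleigh, and the arrivals are i.i.d., light-tailed and strictly inside the stability region. Wang, Lau and Peng gave an asymptotic optimality result for small cross link path gain $\delta$. It has no rate, and its argument also needs the slot duration to vanish. We obtain explicit rates for every fixed slot duration. Up to logarithmic factors, a closed-form allocation is within $\sqrt\delta$ of the optimal average cost, and within $\delta$ when the arrivals have bounded densities. For arrivals with smooth densities, an allocation that solves one convex program per slot is within $\delta^2$, again up to logarithmic factors. Both allocations are built from single-queue problems. We also show that coupling raises the optimal cost by at least a constant times $\sqrt\delta$, and we determine the leading term for bounded arrival densities.

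**Index Terms:** cloud radio access networks, fronthaul allocation, queueing delay, singular perturbation, Markov decision process.

## I. Introduction

A cloud radio access network (C-RAN) decodes the signals of many cells in one baseband unit. Each radio unit (RU) quantizes what it receives and forwards the result over a fronthaul link. Fine quantization uses expensive fronthaul capacity, while coarse quantization slows the queues of the users.

The static version of this tradeoff has been studied in depth. Zhou and Yu [2] optimize quantization under a sum capacity constraint, and Zhou, Xu, Yu and Chen [3] give convex formulations for several decoding strategies. Queues do not enter these problems.

Wang, Lau and Peng [1] introduced the delay-aware problem as an average cost Markov decision process (MDP). They expand a fluid approximation of the priority function in the largest cross link path gain $\delta$. Their main result, [1, Theorem 4], asserts that the resulting algorithm is asymptotically optimal for small $\delta$. It does not bound the optimality gap, and it rests on an approximation whose error vanishes only with the slot duration $\tau$. The same method is used for beamforming in [4] and for device-to-device links in [5]. Its general form, due to Zhang, Cui, Lau and Liu [6], assumes dynamics that are differentiable in the coupling parameters and carries an $O(\tau)$ error. For finite, nearly separable MDPs, Kantawala [7] proves a gap linear in the perturbation. Results on arms coupled by budget constraints, such as [8], concern a different limit, in which the number of arms grows.

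Two features of the fronthaul problem put it outside these results.

- **The perturbation is singular.** Under zero forcing, a silent RU blocks every user whose detector involves it, however weak the cross links are. The optimal cost turns out not to be differentiable in the path gains at zero.
- **Small path gains do not control every slot.** With probability of order $\delta$, a direct link fades to the level of the cross links. A gap smaller than $\delta$ requires accurate decisions in those slots too.

We keep $\tau$ and the number of cells fixed, and compare with all causal policies. Write $\tilde O$ for a bound that holds up to a power of $\ln(1/\delta)$. For light-tailed arrivals strictly inside the stability region, we prove the following.

| Arrival laws | Allocation | Optimality gap |
|---|---|---|
| Arbitrary | Closed form | $\tilde O(\sqrt\delta)$ |
| $\Pr[A_k\le a]=O(a)$ | Closed form | $\tilde O(\delta)$ |
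| Smooth densities (Assumption 3) | One convex program per slot | $\tilde O(\delta^2)$ |

In the last two cases the optimal cost is $\theta^0+\kappa+\tilde O(\delta)$. Here $\theta^0$ is the optimal cost without coupling, and $\kappa$ is explicit and of exact order $\sqrt\delta$.

Several tools come from earlier work. The decoupled base system is that of [1], [6]. Convexity of single-queue value functions is classical [9], as are interference prices [10] and exponential drift bounds [13]. Our concavity argument is the one for quasi-arithmetic means in [11]. The principle that an error in the control enters the cost quadratically is known from regulator theory [12].

Section II gives the model, and Section III the control problem and its base system. Section IV contains the algorithms and the theorems. Section V discusses their scope, and Section VI concludes. All proofs are in the appendices.

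## II. System Model

We use the model of [1]. Information is measured in nats, queue lengths are divided by $\tau$, and the transmit signal-to-noise ratio is absorbed into the path gains.

### A. Access and Fronthaul Links

There are $K\ge2$ cells, each with one user and one RU.

**Assumption 1 (Channel Model).** The channel matrices $H(t)$ are i.i.d. over slots. Their entries are independent, with $H_{kj}\sim\mathcal{CN}(0,L_{kj})$ and $L_{kk}>0$.

Put
$$\delta=\max_{k\ne j}L_{kj},\qquad g_k=|H_{kk}|^2,\qquad y_k=\sum_j|H_{kj}|^2 .$$
The matrix $H$ and its principal submatrices are almost surely invertible. Let $S=H^{-1}$. A fronthaul capacity $C_j\ge0$ produces quantization noise $N_j=(1+y_j)/(e^{C_j}-1)$. With the convention $0\cdot\infty=0$, the zero-forcing rate of user $k$ is
$$R_k=\ln\Big(1+\frac1{\sum_j|S_{kj}|^2(1+N_j)}\Big).\tag{1}$$
It is continuous and nondecreasing in $C$.

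### B. Local Rates

Instead of $C_j$ we often use the *local rate*
$$\rho_j=\ln\frac{1+y_j}{1+y_je^{-C_j}}\in[0,\ln(1+y_j)).$$
Then $C_j=\chi(y_j,\rho_j)$, where
$$\chi(y,\rho)=\ln\frac{ye^\rho}{1+y-e^\rho},$$
and $\chi=\infty$ for $\rho\ge\ln(1+y)$. Its derivatives in $\rho$ satisfy
$$\chi'=\frac{1+y}{1+y-e^\rho},\qquad \frac1y\le\chi''=\chi'(\chi'-1)\le\chi'^2 .\tag{2}$$
Let $\varphi(\rho)=1/(e^\rho-1)$. Since $1+N_j=y_j\varphi(\rho_j)$, equation (1) becomes
$$\varphi(R_k)=\sum_j a_{kj}\varphi(\rho_j),\qquad a_{kj}=|S_{kj}|^2y_j .\tag{3}$$

### C. Queue Dynamics

Let $q_k(t)$ be the backlog of user $k$ before service and $x_k(t)$ the backlog after service:
$$x_k(t)=(q_k(t)-R_k(t))^+,\qquad q_k(t+1)=x_k(t)+A_k(t).$$

**Assumption 2 (Bursty Sources).** The arrivals $A_k(t)\ge0$ are i.i.d. over slots, and independent of each other and of the channels. They have a finite exponential moment, and $0<\lambda_k:=\mathbb EA_k<\mathbb E\ln(1+g_k)$.

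Assumptions 1 and 2 hold throughout. The next assumption is used only where stated.

**Assumption 3 (Smooth Arrivals).** Each $A_k$ has a density $\psi_k$ that is absolutely continuous on $\mathbb R$, with $|\psi_k'(a)|\le Me^{-\eta a}$ almost everywhere for some $M,\eta>0$.

Examples are gamma laws of shape at least two and Lipschitz densities with compact support.

## III. Control Framework

### A. Problem Formulation

A causal policy chooses $C(t)$ from $q(t)$, $H(t)$ and the past. A *rule* is a measurable map $(q,H)\mapsto C$.

**Problem 1 (Delay-Aware Fronthaul Allocation).** Given $b_k,\gamma_k>0$ and an initial state, minimize
$$\mathcal L(\Omega)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E^\Omega\big[b\cdot q(t)+\gamma\cdot C(t)\big]$$
over all causal policies $\Omega$. Denote the infimum by $\theta^*$.

This is the objective of [1], with $b_k$ proportional to $\tau$ times the delay weight divided by $\lambda_k$. The causal policies include the admissible policies of [1].

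*Notation.* Let $\ell=\ln(1/\delta)$ and $\mathcal B=[0,\ell^2]^K$. The positive constants $c,\eta,M$ may change from line to line. They depend on $K$, the $L_{kk}$, $b$, $\gamma$ and the arrival laws, but not on the cross link gains. The symbol $\Lambda$ stands for $M\ell^n$ with $n$ an absolute constant. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le\Lambda Y$. We always take $\delta>0$ sufficiently small.

### B. The Base System

Without cross links, the problem splits into $K$ single-queue problems. We omit the user index and consider their exact optimality equation,
$$\theta+h(q)=bq+\mathbb E\min_{0\le r\le q}\big[\gamma\chi(g,r)+W(q-r)\big],\qquad W(x)=\mathbb Eh(x+A).\tag{4}$$
For a gain $y>0$, let $r=r(q,y)$ be the minimizer with $y$ in place of $g$. Define
$$x^0=q-r,\quad \nu=\min\{\gamma\chi'(y,r),W'(x^0)\},\quad s=\gamma\chi'(y,r)-\nu,\quad p=\frac{\nu\,\sigma(r)}y,\tag{5}$$
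where $\sigma(r)=e^r+e^{-r}-2$. Note that $\sigma(r)\le y$. The number $\nu$ is the marginal value of rate, and $s$ is the net marginal cost of switching on an idle RU. The *base queue* evolves by $q(t+1)=x^0(q(t),g(t))+A(t)$.

**Lemma 1 (Per-Flow Priority Function).** Equation (4) has a solution with $h$ convex, nondecreasing and $h(0)=0$, such that the following hold.

(a) $W'$ is Lipschitz, $\gamma<W'(x)\le M(1+x)$, and $c/(1+x)\le W''(x)\le M$ almost everywhere.

(b) Both $r$ and $x^0$ are nondecreasing in $q$. The function $\nu$ is $M$-Lipschitz in $q$, and
$$\gamma\le\nu\le W'(q),\qquad s=\big(\gamma(1+1/y)-W'(q)\big)^+\le\gamma/y .$$
If $r>0$ then $s=0$. If $r<q$ then $\nu=W'(x^0)$.

(c) There are constants $\bar q\ge\bar r>0$ with $\mathbb E\min\{r(q,g),\bar r\}\ge\lambda+c$ for $q\ge\bar q$.

(d) Drive two base queues, started at $q\le q'$, by the same gains and arrivals. They stay ordered and their distance never increases. They agree after the first slot $T$ in which the upper one is cleared, and $\Pr[T>t]\le Me^{\eta q'-ct}$. The base queue has a unique stationary law, which has an exponential moment.

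*Proof:* See Appendix A.

Let $\theta^0=\sum_k\theta_k$, and let $\mu$ be the product of the $K$ stationary laws.

## IV. Low-Complexity Fronthaul Allocation

### A. First-Order Priority Function

Suppose RU $j$ would be idle in the base system. Giving it a small local rate $\rho$ costs about $s_j\rho$. Its quantization noise costs the other users about $\rho^{-1}\sum_{k\ne j}p_k|H_{kj}|^2$. Balancing the two terms suggests the definition
$$f(q)=2\sum_j\mathbb E\sqrt{s_j(q_j,g_j)\sum_{k\ne j}p_k(q_k,g_k)|H_{kj}|^2},\qquad\kappa=\mu(f).\tag{6}$$

For a function $v$ of the queues, write $\bar v(x)=\mathbb Ev(x+A)$. Let $X(t+1)=x^0(X(t)+A(t),g(t+1))$ be the vector of base backlogs after service, and put
$$\mathcal Pv(x)=\sum_{t\ge0}\big(\mathbb E[\bar v(X(t))\mid X(0)=x]-\mu(v)\big),\qquad U=\mathcal Pf .$$
Our approximate priority function is $\sum_kW_k(x_k)+U(x)$.

**Lemma 2 (First-Order Correction).**

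(a) Suppose $|\bar v(x)-\bar v(x')|\le(1+|x|+|x'|)|x-x'|$. Then $z=\mathcal Pv$ is well defined, $|z(x)|\le M(1+|x|)^3$, and
$$|z(x)-z(x')|\le M(1+|x|+|x'|)^2|x-x'| .$$
It solves
$$z(x)-\mathbb Ez\big(x^0(x+A,g)\big)=\bar v(x)-\mu(v).\tag{7}$$

(b) Part (a) applies to $f/(M\sqrt\delta)$, and $c\sqrt\delta\le\kappa\le M\sqrt\delta$. Under Assumption 3, $U$ is differentiable and $\nabla U$ is $\Lambda\sqrt\delta$-Lipschitz on $\mathcal B$.

(c) Let $q_k(t)$ be the base queue started at $x_k+A_k$. Define the per-flow functions
$$I_{k,t}(x_k)=\mathbb E\sqrt{s_k(q_k(t),g_k)},\qquad\Phi_{k,t}(x_k,\zeta)=\mathbb E\frac1{1+\zeta p_k(q_k(t),g_k)} .$$
Then
$$U(x)=\sum_{t\ge0}\Big[\sum_j\frac{I_{j,t}(x_j)}{\sqrt\pi}\int_0^\infty\Big(1-\prod_{k\ne j}\Phi_{k,t}(x_k,\zeta L_{kj})\Big)\frac{d\zeta}{\zeta^{3/2}}-\kappa\Big].\tag{8}$$

*Proof:* See Appendix B.

The accuracy of the expansion depends on how often a queue is nearly empty. Define
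$$\varepsilon(q)=\sum_k\frac{\delta}{\max\{q_k,\sqrt\delta\}},\qquad\varepsilon_\delta=\mathbb E\,\varepsilon(A).$$
We always have $c\delta\le\varepsilon_\delta\le K\sqrt\delta$. If $\Pr[A_k\le a]\le Ma$ for all $a>0$ and all $k$, then $\varepsilon_\delta\le M\delta\ell$. This condition covers bounded densities and arrivals bounded away from zero.

**Theorem 1 (Square-Root Cost of Coupling).** Under Assumptions 1 and 2,
$$\theta^0+\kappa-\Lambda\delta\le\theta^*\le\theta^0+\kappa+\Lambda\varepsilon_\delta .$$
In particular, $c\sqrt\delta\le\theta^*-\theta^0\le\Lambda\sqrt\delta$. If $\Pr[A_k\le a]=O(a)$ for every $k$, then $\theta^*=\theta^0+\kappa+\tilde O(\delta)$.

*Proof:* See Appendix E.

The proof of the displayed inequalities uses only $L_{kj}\le\delta$. Applying it to zero cross gains with $\delta\to0$ confirms that $\theta^0$ is the optimal cost of the base system.

### B. Closed-Form Allocation

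From now on, $r_k,x^0_k,\nu_k,s_k,p_k$ are evaluated at $(q_k,y_k)$ unless other arguments are shown. Let $\mathcal G$ be the event that
$$|H_{kj}|^2\le\delta\ell^2\ \text{ for all }k\ne j,\qquad\delta\ell^{10}\le g_k\le\ell^2\ \text{ for all }k .$$

**Algorithm 1 (Closed-Form Allocation).** If $q\notin\mathcal B$ or $\mathcal G$ fails, set every $C_j=\ell$. Otherwise:

1. Compute the prices $\Pi_j=\sum_{k\ne j}\nu_k\sigma(r_k)a_{kj}$.
2. With $\sqrt{\Pi_j/s_j}=\infty$ when $s_j=0$, put
$$\omega_j=\min\{\delta^{1/3},\max\{q_j,\sqrt\delta\}\},\quad u_j=\max\Big\{\delta,\min\Big\{\sqrt{\Pi_j/s_j},\omega_j\Big\}\Big\},\quad\hat\rho_j=\max\{r_j,u_j\}.$$
3. Put $n_k=\sum_{j\ne k}a_{kj}/\hat\rho_j$ and $\rho_k=\hat\rho_k+\sigma(r_k)n_k$. Allocate $C_k=\chi(y_k,\rho_k)$.

Step 2 keeps every RU switched on. Step 3 compensates the active users for the added noise. Given $S$, a slot requires $K$ scalar convex minimizations and $O(K^2)$ further operations.

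To measure the quality of a decision, let
$$F=\gamma\cdot C+\sum_kW_k(x_k),\qquad F^0(q,y)=\sum_k\big[\gamma_k\chi(y_k,r_k)+W_k(x_k^0)\big].$$
In the next two lemmas $q$ is fixed and the expectations are over $H$.

**Lemma 3 (Per-Stage Expansion).** Let $q\in\mathcal B$. Every rule satisfies
$$\mathbb EF\ge\mathbb EF^0(q,g)+f(q)+\Lambda^{-1}\mathbb E|x-x^0|^2-\Lambda\delta .\tag{9}$$
Algorithm 1 returns finite capacities and satisfies
$$\mathbb EF\le\mathbb EF^0(q,g)+f(q)+\Lambda\varepsilon(q).\tag{10}$$

*Proof:* See Appendix C.

### C. Allocation by Convex Programming

**Algorithm 2 (Corrected Allocation).** If $q\notin\mathcal B$, set every $C_j=\ell$. Otherwise:

1. Compute $w=\nabla U(x^0)$ from (8).
2. Put $a_k=\sum_ja_{kj}$ and $J=\{k:a_k\le1+\ell^{-5}\}$.
3. With $x_k=(q_k-R_k)^+$ and $R_k$ given by (3), solve
$$\min_{\rho\ge0}\ \sum_j\gamma_j\chi(y_j,\rho_j)+\sum_{k\in J}\big[W_k(x_k)+w_kx_k\big].\tag{11}$$
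Allocate $C_j=\chi(y_j,\rho_j^*)$, where $\rho^*$ is the minimizer.

Users outside $J$ are still served, but their rates do not enter the objective. Let $G=F+U(x)$. Write $x^*$ and $G^*$ for the values of $x$ and $G$ under Algorithm 2.

**Lemma 4 (Convexity and Accuracy).** Let Assumption 3 hold and let $q\in\mathcal B$. Problem (11) is strictly convex for every invertible $H$. Every rule satisfies
$$\mathbb EG\ge\mathbb EG^*+\Lambda^{-1}\mathbb E|x-x^*|^2-\Lambda\delta\,\mathbb E|x^*-x^0|^2-\Lambda\delta^2 .\tag{12}$$

*Proof:* See Appendix D.

### D. Optimality Gaps

Let $\Omega_1$ and $\Omega_2$ be the stationary policies given by the two algorithms.

**Theorem 2 (Asymptotic Optimality with Rates).** Fix the slot duration and $K$, and let Assumptions 1 and 2 hold. For all sufficiently small $\delta$ and every initial state:

(a) $\mathcal L(\Omega_1)-\theta^*=\tilde O(\varepsilon_\delta)$. This is $\tilde O(\sqrt\delta)$ in general, and $\tilde O(\delta)$ if $\Pr[A_k\le a]=O(a)$ for every $k$.

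(b) If Assumption 3 also holds, then
$$\mathcal L(\Omega_2)-\theta^*=\tilde O(\delta^2).$$

*Proof:* See Appendix E.

The gap in (b) is much smaller than the remainder in Theorem 1. The proof does not compute that remainder. It shows that Algorithm 2 and the best competing policy incur nearly the same one.

## V. Discussion

*Comparison with the fluid allocation.* At fixed $\tau$, the rule of [1] is suboptimal even with zero cross gains. It then gives the rate $\big(\ln[(1+g)(1-\gamma/J')]\big)^+$, where the fluid slope $J'$ is bounded below by a constant larger than $\gamma$. If the average cost is finite, the backlog is below some constant in at least half of the slots. In a positive fraction of those slots, the rate exceeds the backlog by at least one. Reducing the rate to the backlog leaves the queue unchanged and saves at least $\gamma$, because $\chi'\ge1$.

The expansion in [1] also proceeds in integer powers of the $L_{kj}$. By Theorem 1, the optimal cost at fixed $\tau$ has no such expansion.

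*Computation.* Neither algorithm stores a function of more than one queue length. The functions $W_k$, $I_{k,t}$ and $\Phi_{k,t}$ do not depend on the cross link gains. The proof of Theorem 2(b) tolerates an error $\tilde O(\delta)$ in $w$, and by Lemma 1(d) this allows (8) to be truncated after $\ell^3$ terms. We treat the per-flow functions and the solution of (11) as exact, and report no simulations.

*Scope.* The constants and the permitted range of $\delta$ depend on $K$ and $\tau$. The square-root term is a property of the full-matrix zero-forcing receiver (1). For arrivals with an atom at zero, including Poisson arrivals, we prove only the $\tilde O(\sqrt\delta)$ gap and do not identify the leading coefficient of $\theta^*-\theta^0$.

## VI. Conclusions

For weakly coupled uplink C-RANs with zero forcing, we obtained explicit optimality gaps at fixed slot duration. Up to logarithms, the coupling costs $\sqrt\delta$. A closed-form rule comes within $\tilde O(\delta)$ of the optimum for bounded arrival densities. For smooth densities, a first-order priority function and one convex program per slot come within $\tilde O(\delta^2)$.

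## Appendix A: Proof of Lemma 1

*1. The one-slot problem.* Let $W$ be any convex, nondecreasing, continuously differentiable function. The minimizer $r$ is unique, since $\chi$ is strictly convex. The optimality conditions say that $\nu=\gamma\chi'(y,r)$ if $r>0$, and $\nu=W'(q-r)$ if $r<q$. Both marginal costs are nondecreasing, so $r$ and $q-r$ are nondecreasing in $q$, and hence 1-Lipschitz. The number $\nu$ is a subgradient of both terms on their nonnegative domains, and it is continuous in $q$. The minimum value is therefore convex in $q$, with derivative $\nu$.

The values $q>0$ with $r=q$ form an interval starting at zero. There $\nu=\gamma\chi'(y,q)\le W'(0)$, and by (2) its slope is at most $W'(0)^2/\gamma$. Beyond that interval $\nu=W'(q-r)$. Hence
$$\operatorname{Lip}(\nu)\le\max\{W'(0)^2/\gamma,\ \operatorname{Lip}(W')\}.\tag{13}$$

*2. Existence.* Run value iteration with discount $\alpha<1$ from $V_0=0$, and put $W_n=\alpha\mathbb EV_n(\cdot+A)$. The iterates are convex, and nondecreasing in both $q$ and $n$.

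Choose a constant capacity $\bar C$ whose mean rate exceeds $\lambda$. Starting from backlog 1, serve at this rate, truncated to the backlog, until the queue is first cleared. The queue follows a random walk with negative drift, so the expected cost of this phase is at most $M$. The remaining cost is at most $W_n(0)$. Thus $W_n'(0)\le W_n(1)-W_n(0)\le M$, uniformly in $n$ and $\alpha$.

By (13) and induction, the $V_n'$ are uniformly Lipschitz and satisfy $V_n'(0)\le M$. Using $\bar C$ forever shows that $(1-\alpha)V_n(0)\le M$. Let $n\to\infty$, subtract the value at zero, and let $\alpha\to1$ along a subsequence. The Arzelà–Ascoli theorem and dominated convergence give (4) and the upper bounds in (a).

Now $h'=b+\mathbb E\nu$ and $\nu\ge\min\{\gamma,W'(0)\}$. Hence $W'(0)\ge b+\min\{\gamma,W'(0)\}$, which forces $W'(0)\ge b+\gamma$. Part (b) follows from Step 1 and $\chi'(y,0)=1+1/y$.

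*3. Drift and coupling.* By (4) and convexity,
$$\theta+h(q)\ge bq+h(q)-h'(q)\,\mathbb E\ln(1+g).$$
So $h'$ and $W'$ tend to infinity, and $r(q,g)\uparrow\ln(1+g)$ as $q\to\infty$. This proves (c).

We record a drift bound for later use as well. Suppose the service rate $R$ of a queue satisfies
$$\mathbb E[\min\{R,\bar r\}\mid\text{state}]\ge\lambda+c\quad\text{whenever its backlog is at least }\bar q\ge\bar r .\tag{14}$$
For small $\eta$, a second-order expansion of $\mathbb Ee^{\eta(A-\min\{R,\bar r\})}$ gives
$$\mathbb E[e^{\eta q(t+1)}\mid\text{state}]\le(1-c)e^{\eta q(t)}+M\mathbf 1\{q(t)<\bar q\}.\tag{15}$$

Since $W'(0)>\gamma$, we have $\gamma\chi'(g,\bar q)\le W'(0)$ for all large $g$. A base queue of length at most $\bar q$ is therefore cleared with probability at least $c$. Together with (15), this shows that for large $M'$, the function $e^{\eta q}+M'$ contracts in expectation by a fixed factor when the chain is killed at clearance. This gives the tail bound for $T$. The ordering and the distance bound follow from (b). Clearances are regeneration times, so a unique stationary law exists, and (15) gives its exponential moment.

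*4. Strong convexity.* Let $D(q,q')=\frac12h(q)+\frac12h(q')-h(\frac{q+q'}2)\ge0$ for $q<q'$. At the midpoint, use the average of the two optimal rates. By (2) and (4), along the coupling in (d),
$$D(q,q')\ge\frac\gamma8\,\mathbb E\sum_{t\le T}\frac{(r_t'-r_t)^2}{g(t)} .$$
Also $\sum_{t\le T}(r'_t-r_t)=q'-q$, and Wald's identity gives $\mathbb E\sum_{t\le T}g(t)\le M(1+q')$. By the Cauchy–Schwarz inequality, $D(q,q')\ge c(q'-q)^2/(1+q')$. Hence $h''(q)\ge c/(1+q)$ almost everywhere. Averaging over $A$ completes (a). ∎

## Appendix B: Proof of Lemma 2

(a) Couple the chains started at $x$ and $x'$ as in Lemma 1(d), and let $T$ be the time at which all coordinates have met. Put $d=1+|x|+|x'|$. The distance at time $t$ is at most $|x-x'|\mathbf 1\{T\ge t\}$, and both states have $L^2$ norm at most $M(d+t)$. Therefore
$$\sum_t\mathbb E|\bar v(X(t))-\bar v(X'(t))|\le M|x-x'|\sum_t(d+t)\Pr[T\ge t]^{1/2}\le Md^2|x-x'| .$$
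Drawing $x'$ from the stationary law of $X$ proves convergence and the growth bound. Shifting the series by one step gives (7).

(b) By independence, the $j$-th term of $f$ is
$$2\,\mathbb E\sqrt{s_j}\cdot\mathbb E\Big(\sum_{k\ne j}p_k|H_{kj}|^2\Big)^{1/2}.$$
The first expectation is at most $\mathbb E\sqrt{\gamma_j/g_j}<\infty$. It is Lipschitz in $W_j'(q_j)$, because $1/g_j$ has a bounded density and $t^{-1/2}$ is integrable at zero. So it is Lipschitz in $q_j$.

Next, $\sqrt p=\sqrt\nu\cdot2\sinh(r/2)/\sqrt g$ and $p\le\nu\le M(1+q)$. Where $r>0$ we have $\cosh(r/2)/\sqrt g\le\sqrt{1+1/g}\le\sqrt{\nu/\gamma}$. By Lemma 1(b), the slope of $\sqrt p$ in $q$ is at most $M(1+q)$. The triangle inequality now gives
$$f(q)\le M\sqrt\delta(1+|q|),\qquad|f(q)-f(q')|\le M\sqrt\delta(1+|q|+|q'|)|q-q'| .$$
The same bounds hold for $\bar f$, and $\kappa\le M\sqrt\delta$.

Under $\mu$, $s_j>0$ with positive probability, namely when $g_j$ is small. Also $p_k>0$ with positive probability, since the mean service rate is $\lambda_k>0$. Keeping one pair with $L_{kj}=\delta$ gives $\kappa\ge c\sqrt\delta$.

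By (7), $U=\bar V$ for $V(q)=f(q)-\kappa+\mathbb EU(x^0(q,g))$. This function is locally Lipschitz, with $|\nabla V(q)|\le M\sqrt\delta(1+|q|)^2$. Under Assumption 3, the joint arrival density $\psi$ satisfies
$$|\psi(a)|+|\nabla\psi(a)|\le Me^{-\eta\sum_ka_k}\mathbf 1\{a\ge0\}.\tag{16}$$
The formula $\nabla U(x)=\int\nabla V(a)\psi(a-x)\,da$ then gives the Lipschitz bound on $\nabla U$.

(c) Use the identities
$$2\sqrt a=\pi^{-1/2}\int_0^\infty(1-e^{-\zeta a})\zeta^{-3/2}d\zeta,\qquad\mathbb Ee^{-\zeta p|H_{kj}|^2}=\frac1{1+\zeta pL_{kj}},$$
and the independence of the base queues. ∎

## Appendix C: Proof of Lemma 3

Write $H=D+E$ with $D$ diagonal and $E$ off-diagonal, and put $m=1/\min_kg_k$. Then
$$\Pr[\mathcal G^c]\lesssim\delta,\qquad\mathbb E[m;\mathcal G]\lesssim1 .$$
On $\mathcal G$ we have $\ell^{-2}\le m\le\delta^{-1}\ell^{-10}$ and $g_k\le y_k\le2g_k$. Also $\nu_k\le M\ell^2$ and $s_k\le Mm$.

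Given $E$, each $y_k$ is an exponential variable shifted by $\sum_{j\ne k}|H_{kj}|^2$. Hence $y_k$ has a bounded density, and
$$\text{the laws of }(y,E)\text{ and }(g,E)\text{ are within }M\delta\text{ in total variation.}\tag{17}$$
Steps 1 to 4 take place on $\mathcal G$.

*1. The coefficients.* Let $N=D^{-1}E$. Then $\|N\|\le M\ell\sqrt{\delta m}\le1/2$, $N_{kk}=0$, and
$$SD=(I+N)^{-1}=I-N+N^2(I+N)^{-1}.$$
Since $y_k/g_k=1+O(\ell^2\delta m)$, we obtain, for $j\ne k$,
$$|\ln a_{kk}|\lesssim\delta m,\qquad y_ka_{kj}\le M\delta\ell^2,\qquad\sqrt{y_ka_{kj}}=|H_{kj}|+\tilde O(\delta\sqrt m).\tag{18}$$
In particular $\Pi_j\le M\delta\ell^4$. Define
$$\Gamma=2\sum_j\sqrt{s_j\Pi_j},\qquad\Gamma_0=2\sum_j\Big(s_j\sum_{k\ne j}p_k|H_{kj}|^2\Big)^{1/2}.$$
Since $\Pi_j=\sum_{k\ne j}p_ky_ka_{kj}$, (18) gives $|\Gamma-\Gamma_0|\lesssim\delta m$.

We need one more estimate. Put
$$\xi_k=\sqrt{\sigma(r_k)}\sum_{j\ne k}a_{kj}\Big(2\sqrt{s_j/\Pi_j}+\delta^{-1/2}\Big),$$
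omitting terms with $\sigma(r_k)a_{kj}=0$. If $r_k>0$, then $\gamma_k/y_k\le\nu_k\lesssim1$, so $a_{kj}\lesssim\delta$. Also $\Pi_j\ge\gamma_k\sigma(r_k)a_{kj}$. Hence
$$\xi_k\lesssim\sqrt{\delta m}.\tag{19}$$

*2. The rate loss.* For any action, put $n'_k=\sum_{j\ne k}a_{kj}\varphi(\rho_j)$, and define $R_k'$ by $\varphi(R'_k)=\varphi(\rho_k)+n_k'$. The function $\ln(1+1/Z)$ is 1-Lipschitz in $\ln Z$, so $|R_k-R_k'|\le|\ln a_{kk}|\lesssim\delta m$.

With $Y=e^{\rho_k}-1$ we have $e^{R_k'}=1+Y/(1+n_k'Y)$ and $\sigma(\rho_k)=Y^2/(1+Y)$. The inequalities $t\le-\ln(1-t)$ and $\ln(1+t)\le t$ give
$$\frac{\sigma(\rho_k)n_k'}{1+n_k'Y}\le\rho_k-R_k'\le\sigma(\rho_k)n_k' .\tag{20}$$
The left side is nondecreasing in both $\rho_k$ and $n_k'$, and is read as a limit if $n'_k=\infty$.

*3. Lower bound.* By Lemma 1(b),
$$W_k'(x_k^0)(x_k-x_k^0)\ge\nu_k(x_k-x_k^0)\ge\nu_k(r_k-R_k),\qquad s_kr_k=0 .$$
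The strong convexity of $\chi$ and $W_k$ therefore gives
$$F-F^0\ge\sum_k\big[s_k\rho_k+\nu_k(\rho_k-R_k)\big]+\Lambda^{-1}\big(|\rho-r|^2+|x-x^0|^2\big).\tag{21}$$

Let $z_j=\min\{\varphi(\rho_j),2\sqrt{s_j/\Pi_j}\}$, with $z_j=0$ if $\Pi_j=0$. Let $\hat n_k=\sum_{j\ne k}a_{kj}z_j$. Then $\hat n_k\le n_k'$ and $\sqrt{\sigma(r_k)}\,\hat n_k\le\xi_k$.

On the left of (20), replace $n_k'$ by $\hat n_k$ and $\rho_k$ by $\min\{\rho_k,r_k\}$. Since $\sigma$ is convex and $\sigma'(r_k)\lesssim\sqrt{\sigma(r_k)}$, we get
$$\rho_k-R_k'\ge\sigma(r_k)\hat n_k-\Lambda\big(\xi_k|\rho_k-r_k|+\xi_k^2\big).$$
Moreover $\sum_k\nu_k\sigma(r_k)\hat n_k=\sum_j\Pi_jz_j$. From $\varphi(\rho)\ge1/\rho-1/2$ we have
$$s_j\rho_j+\Pi_jz_j\ge2\sqrt{s_j\Pi_j}-\Pi_j/2 .$$
Insert these bounds in (21), and absorb $\xi_k|\rho_k-r_k|$ into the quadratic term. By (19),
$$F-F^0\ge\Gamma+\Lambda^{-1}|x-x^0|^2-\Lambda\delta m .\tag{22}$$

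*4. Upper bound for Algorithm 1.* Put $d_k=u_k\mathbf 1\{u_k>r_k\}$ and $\Delta_k=\sigma(r_k)n_k$, so that $0\le\rho_k-r_k\le d_k+\Delta_k$. The definitions give
$$s_ku_k\le\sqrt{s_k\Pi_k}+s_k\delta,\qquad\sum_k\nu_k\Delta_k=\sum_j\frac{\Pi_j}{\hat\rho_j}\le\sum_j\Big(\sqrt{s_j\Pi_j}+\frac{\Pi_j}{\sqrt\delta}\Big).$$
Since $s_k\Delta_k=0$, it follows that
$$\gamma_k\chi'(y_k,r_k)(\rho_k-r_k)\le M\big(\ell^2d_k+\ell^2\sqrt{\delta m}+\ell^4\sqrt\delta\big)\le M\ell^{-3}.$$
By (2), $1/\chi'$ is 1-Lipschitz in $\rho$. Thus $\rho_k<\ln(1+y_k)$, and $\chi'$ at most doubles on $[r_k,\rho_k]$. Using $\chi''\le\chi'^2$,
$$\gamma_k\big[\chi(y_k,\rho_k)-\chi(y_k,r_k)\big]\le(\nu_k+s_k)(\rho_k-r_k)+\Lambda(d_k^2+\delta m).\tag{23}$$

Next we bound the rate. Since $\varphi(\rho)\le1/\rho$, we have $n_k'\le n_k$. So (20) gives
$$R_k'\ge\hat\rho_k-\big(\sigma(\rho_k)-\sigma(r_k)\big)n_k .$$
By Taylor's formula, the subtracted term is at most $\Lambda[\sigma'(r_k)(d_k+\Delta_k)+(d_k+\Delta_k)^2]n_k$. We estimate it with the following facts.

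- By (18) and $\hat\rho_j\ge\delta$, we have $n_k\lesssim1/y_k$.
- If $d_k>0$ then $r_k<d_k$, so $\sigma'(r_k)d_k\lesssim d_k^2$.
- We have $\gamma_kd_k^2/y_k\le(\nu_k+s_k)d_k^2\lesssim d_k^2+\delta$, because $s_ku_k^2\le\Pi_k+s_k\delta^2$.
- If $\Delta_k>0$, then $n_k\lesssim1$ and $\sqrt{\sigma(r_k)}\,n_k\le\xi_k$. Hence $\sigma'(r_k)\Delta_kn_k+\Delta_k^2n_k\lesssim\xi_k^2$.

Together with (19) and Step 2, these give
$$R_k\ge\hat\rho_k-\Lambda(d_k^2+\delta m).$$

If $r_k<\hat\rho_k\le q_k$, then $\nu_k=W_k'(x_k^0)$. If $\hat\rho_k>q_k$, then $q_k<\hat\rho_k\le\sqrt\delta$. In these cases, and trivially when $\hat\rho_k=r_k$,
$$W_k(x_k)\le W_k(x_k^0)-\nu_k(\hat\rho_k-r_k)+\Lambda\big(d_k^2+\delta m+\varepsilon(q)\big).$$
Adding (23) and summing over $k$,
$$F-F^0\le\sum_j\Big(s_ju_j+\frac{\Pi_j}{\hat\rho_j}\Big)+\Lambda\big(|d|^2+\delta m+\varepsilon(q)\big).$$
The $j$-th summand is at most $2\sqrt{s_j\Pi_j}+s_j\delta+B_j$, where
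$$B_j=\frac{\Pi_j}{\max\{r_j,\omega_j\}}\mathbf 1\{s_j\omega_j^2\le\Pi_j\}.$$

We claim that $\mathbb E[B_j+d_j^2;\mathcal G]\lesssim\varepsilon(q)$. If $q_j\le\delta^{1/3}$, both terms are at most $\Lambda\delta/\omega_j\le\Lambda\varepsilon(q)$, because $\omega_j^3\le\delta$. Otherwise $\omega_j=\delta^{1/3}$, and checking the cases $r_j>0$ and $r_j=0$ gives
$$B_j+d_j^2\lesssim\frac\delta{\max\{r_j+s_j,\delta^{1/3}\}} .$$
The event $r_j=q_j$ contributes at most $\Lambda\delta/q_j$. On the event $r_j<q_j$ we have $\gamma_j\chi'(y_j,r_j)=W_j'(q_j-r_j)+s_j$. By (2) and Lemma 1, this implies
$$\big|\gamma_j(1+1/y_j)-W_j'(q_j)\big|\lesssim r_j+s_j .$$
Since $y_j\le2\ell^2$ on $\mathcal G$ and $y_j$ has a bounded density,
$$\Pr[r_j+s_j\le t,\ r_j<q_j,\ \mathcal G]\lesssim t\qquad\text{for all }t>0 .$$
Integrating this bound proves the claim. Consequently
$$\mathbb E[F-F^0-\Gamma;\mathcal G]\le\Lambda\varepsilon(q).\tag{24}$$

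*5. Expectations.* For every $H$, we have $\Gamma_0\lesssim\|E\|\sqrt m$, whether $\Gamma_0$ is evaluated at $y$ or at $g$. Also $\Pr[\|E\|^2m>t]\le M\delta/t$. Truncating either version of $\Gamma_0$ at 1 thus changes its mean by $\tilde O(\delta)$. After truncation, apply (17) and $\Pr[\mathcal G^c]\lesssim\delta$ to obtain
$$\mathbb E[\Gamma;\mathcal G]=f(q)+\tilde O(\delta).$$
Similarly, $0\le F^0\lesssim1$ gives $\mathbb E[F^0(q,y);\mathcal G]=\mathbb EF^0(q,g)+\tilde O(\delta)$.

Off $\mathcal G$, every rule has $F\ge0$ and $|x-x^0|\lesssim1$, and Algorithm 1 has $F\lesssim1$. Now (22) gives (9), and (24) gives (10). ∎

## Appendix D: Proof of Lemma 4

*1. A concave mean.* Put $\hat a_j=a_{kj}/a_k$ and
$$m_k(\rho)=\varphi^{-1}\Big(\sum_j\hat a_j\varphi(\rho_j)\Big).$$
By (3), $R_k=\Psi(m_k)$, where $\Psi(t)=\ln(1+(e^t-1)/a_k)$.

We show that $m_k$ is concave. We have $\varphi'^2/\varphi''=\Theta(\varphi)$, where $\Theta(n)=n(1+n)/(1+2n)$ is concave. For any direction $v$, the Cauchy–Schwarz and Jensen inequalities give
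$$\Big(\sum_j\hat a_j\varphi'(\rho_j)v_j\Big)^2\le\Theta(\varphi(m_k))\sum_j\hat a_j\varphi''(\rho_j)v_j^2 .$$
Let dots denote derivatives along $v$. Differentiating $\varphi(m_k)=\sum_j\hat a_j\varphi(\rho_j)$ twice, this inequality says that $\varphi'(m_k)\ddot m_k\ge0$. Since $\varphi'<0$, $m_k$ is concave.

Also $0\le\partial_jm_k\le1/\hat a_j$ when $\hat a_j>0$, because $-\varphi'=\varphi(1+\varphi)$. So $m_k$ is Lipschitz for fixed $H$, and its concavity extends to the boundary.

*2. Convexity and quadratic growth.* For $k\in J$,
$$\Psi''/\Psi'^2=(a_k-1)e^{-t}\le\ell^{-5}.$$
Let $\hat W$ be a function on $[0,\ell^2]$ with $0\le\hat W'\le M\ell^2$ and $\hat W''\ge c\ell^{-2}$. While $\Psi(t)<q_k$, the second derivative of $\hat W(q_k-\Psi(t))$ is
$$\Psi'^2\big(\hat W''-\hat W'\Psi''/\Psi'^2\big)\ge0 .$$
So $t\mapsto\hat W((q_k-\Psi(t))^+)$ is convex and nonincreasing. Its composition with the concave function $m_k$ is convex.

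Since $|w|\lesssim\sqrt\delta$, Lemma 1(a) shows that $\hat W(x)=W_k(x)+w_kx$ qualifies. Thus the objective $\tilde G$ of (11) is strictly convex. It has a unique minimizer, because $\chi$ blows up at the end of its domain.

The function $W_k(x)+w_kx-\ell^{-3}(x-x_k^*)^2$ also qualifies. Hence $\tilde G-\ell^{-3}\sum_{k\in J}(x_k-x_k^*)^2$ is convex. As $x$ is Lipschitz in $\rho$, this function has the same directional derivatives as $\tilde G$ at $\rho^*$. It is therefore minimized there too, and
$$\tilde G(\rho)\ge\tilde G(\rho^*)+\ell^{-3}\sum_{k\in J}(x_k-x_k^*)^2 .\tag{25}$$

Put $B=\sum_{k\notin J}\min\{1,|S_{kk}|^{-2}\}$. Since $R_k\le|S_{kk}|^{-2}$ for every action, $\sum_{k\notin J}|x_k-x_k^*|\le\ell^2B$. By Lemma 2(b),
$$|U(x)-U(x^*)-w\cdot(x-x^*)|\lesssim\sqrt\delta\,\big(|x^*-x^0|+|x-x^*|\big)|x-x^*| .$$
Combining these bounds with (25),
$$G-G^*\ge\Lambda^{-1}|x-x^*|^2-\Lambda\delta|x^*-x^0|^2-\Lambda B .$$
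It remains to prove that $\mathbb EB\lesssim\delta^2$.

*3. The omitted users.* Fix $k$. Let $T$ be the inverse of $H$ with row and column $k$ deleted. Put
$$v=(H_{kj})_{j\ne k}T,\qquad\zeta=H_{kk}-\sum_{j\ne k}v_jH_{jk},\qquad\Xi=\sum_{j\ne k}\big(|H_{kj}|^2+|v_j|^2y_j\big).$$
Block inversion gives $S_{kk}=1/\zeta$ and $S_{kj}=-v_j/\zeta$. Hence
$$a_k=\frac{g_k+\Xi}{|\zeta|^2},\qquad\sqrt{g_k}\le|\zeta|+\sqrt{K\Xi}.$$
So $k\notin J$ implies $|\zeta|^2\le M\ell^{10}\Xi$. The variable $\Xi$ does not involve $H_{kk}$, and given all other entries, $\Pr[|\zeta|^2\le t]\le t/L_{kk}$. Therefore
$$\mathbb E\big[\min\{1,|\zeta|^2\};k\notin J\big]\lesssim\mathbb E\min\{1,\Xi\}^2 .\tag{26}$$

For the submatrix we have $TD=I-TE$, so $|H_{jj}|\,\|Te_j\|\le1+\|T\|\|E\|$. Together with $\sqrt{y_j}\le|H_{jj}|+\|E\|$ and $|v_j|\le\|E\|\,\|Te_j\|$, this gives
$$\Xi\le M\|E\|^2\big(1+\|E\|^2\|T\|^2\big).$$

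Outside an event of probability $\tilde O(\delta^2)$, all off-diagonal entries satisfy $|H_{ij}|^2\le\delta\ell^2$, and at most one $g_j$ is below $\delta\ell^{10}$. Let $i\ne k$ minimize $g_i$. Let $T'$ be the inverse of $H$ with the indices $k$ and $i$ deleted, taking $\|T'\|=0$ if $K=2$. A Neumann series gives $\|T'\|\|E\|\le1$. Block inversion then gives $\|T\|\le\|T'\|+4|T_{ii}|$. Consequently
$$\Xi\lesssim\delta+\delta^2\sum_{j\ne k}|T_{jj}|^2 .$$
Each $1/T_{jj}$ equals $H_{jj}$ minus a variable independent of $H_{jj}$. Thus $\Pr[|T_{jj}|^2>t]\le M/t$, and $\mathbb E\min\{1,\delta^2|T_{jj}|^2\}\lesssim\delta^2$. The right side of (26) is therefore $\tilde O(\delta^2)$. ∎

## Appendix E: Proofs of Theorems 1 and 2

*1. Long-run averages.* Suppose a rule satisfies the drift condition (14) for every queue. By (15), $\sup_t\mathbb Ee^{\eta q_k(t)}<\infty$.

Take a sequence of horizons along which the average cost tends to its limit superior. Let $\langle\cdot\rangle$ be the limit of expected time averages along a free ultrafilter on this sequence. This device only ensures that all bounded sequences of averages converge together. For measurable $v$ of polynomial growth,
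$$\langle v(q)\rangle=\langle\bar v(x)\rangle,\qquad\langle e^{\eta q_k}\rangle\le M .\tag{27}$$
The same holds for limits of discounted averages $(1-\alpha)\sum_t\alpha^t\mathbb E[\cdot]$ as $\alpha\to1$. Here the rule may depend on $\alpha$, provided (14) is uniform.

By (27), a polynomial in $q$ restricted to $\mathcal B^c$ has average $O(e^{-c\ell^2})$. We call such terms *negligible*. Since a queue is at least as long as its latest arrival, $\langle\varepsilon(q)\rangle\le\varepsilon_\delta$.

Fix constants $\bar C$ and $\bar r$ such that, for all $k$ and all small $\delta$,
$$\mathbb E\min\{R_k(H,\bar C\mathbf 1),\bar r\}\ge\lambda_k+c .\tag{28}$$
This is possible by Assumption 2 and bounded convergence as the cross gains vanish.

**Lemma 5 (A Stable Benchmark).** There is an average $\langle\cdot\rangle_*$ of the above kind with $\langle b\cdot q+\gamma\cdot C\rangle_*\le\theta^*$.

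*Proof.* Let $V_\alpha$ be the optimal discounted cost of the coupled system. Using the same actions from two initial states shows that $V_\alpha$ is nondecreasing and Lipschitz. For nonnegative costs, $V_\alpha$ solves the Bellman equation, and a measurable rule attaining the minimum in it is optimal [14, Ch. 9]. Such a rule exists here, because the minimand is measurable in $(q,H)$, and continuous and coercive in $C$.

Start this rule at zero. The limit superior of the Abel means of a nonnegative sequence is at most that of its Cesàro means. Hence $\limsup_{\alpha\to1}(1-\alpha)V_\alpha(0)\le\theta^*$. It remains to verify (14), uniformly for $\alpha$ near one.

Let $W^\alpha=\alpha\bar V_\alpha$, and let $x'\le x$. From $x'$, use the actions that are optimal from $x$. Every action has $R_k\le\ln(1+\|H\|^2)$, and this bound has mean at most $M$. If $x_k'\ge2Mn$, Markov's inequality shows that the difference between the two $k$-th queues persists for $n$ slots with probability at least $1/2$. Thus
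$$W^\alpha(x)-W^\alpha(x')\ge\tfrac12b_kn\alpha^n(x_k-x_k').\tag{29}$$

Now let $q_k\ge2Mn+\bar r$. Compare the optimal action $C$ with $C+\bar C\mathbf 1$, which costs $\bar C\sum_j\gamma_j$ more and lowers no rate. Optimality and (29) imply
$$\min\{R_k(H,C),\bar r\}\ge\min\{R_k(H,\bar C\mathbf 1),\bar r\}-\frac{2\bar C\sum_j\gamma_j}{b_kn\alpha^n}.$$
Choose a large constant $n$, and then take $\alpha$ near one. Now (28) gives (14). ∎

*2. A cost identity.* From (7) and (27), any $z=\mathcal Pv$ covered by Lemma 2(a) satisfies
$$\langle v(q)\rangle-\mu(v)=\big\langle z(x)-\mathbb E_gz(x^0(q,g))\big\rangle .\tag{30}$$
Define the residual of a rule by
$$e(q)=\mathbb EG-\mathbb E\big[F^0(q,g)+U(x^0(q,g))\big]-f(q).$$
Average (4), apply (27) to $\sum_kh_k$, and apply (30) to $f$. The result is
$$\langle b\cdot q+\gamma\cdot C\rangle=\theta^0+\kappa+\langle e(q)\rangle .\tag{31}$$
Outside $\mathcal B$, every rule has $e(q)\ge-M(1+|q|)^3$, and both algorithms have $|e(q)|\lesssim(1+|q|)^3$. These parts of (31) are negligible in the direction needed below.

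On $\mathcal B$, $U$ is bounded by $\Lambda\sqrt\delta$ and is $\Lambda\sqrt\delta$-Lipschitz. By (17),
$$\big|\mathbb EU(x)-\mathbb EU(x^0(q,g))\big|\lesssim\sqrt\delta\,\mathbb E|x-x^0|+\delta .\tag{32}$$
Combining (9) and (32), every rule satisfies
$$e(q)\ge\Lambda^{-1}\mathbb E|x-x^0|^2-\Lambda\delta,\qquad q\in\mathcal B .\tag{33}$$
Lemma 5 and (31) now give $\theta^*\ge\theta^0+\kappa-\Lambda\delta$.

*3. Theorems 1 and 2(a).* Let $e_1$ be the residual of Algorithm 1. On $\mathcal B$ we have $\delta\lesssim\varepsilon(q)$. Thus (9), (10) and (32) give
$$\mathbb E|x-x^0|^2\lesssim\varepsilon(q)\le K\sqrt\delta,\qquad|e_1(q)|\lesssim\varepsilon(q).$$
The first bound, (17) and Lemma 1(c) imply (14) for $q\in\mathcal B$. Outside $\mathcal B$, (14) follows from (28), since $\ell\ge\bar C$. So (31) applies, and
$$\theta^*\le\mathcal L(\Omega_1)\le\theta^0+\kappa+\Lambda\varepsilon_\delta .$$
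With the lower bound of Step 2 and Lemma 2(b), this proves Theorem 1 and Theorem 2(a).

*4. The residual of Algorithm 2.* Let Assumption 3 hold, so that $\varepsilon_\delta\lesssim\delta$. Let $e_2$ be the residual of Algorithm 2. Applying (12) to Algorithm 1 gives $e_2\le e_1+\Lambda\delta$ on $\mathcal B$. With (33), this yields
$$|e_2(q)|\lesssim\varepsilon(q),\qquad\mathbb E|x^*-x^0|^2\lesssim\varepsilon(q),\qquad q\in\mathcal B .\tag{34}$$
As in Step 3, Algorithm 2 satisfies (14). Denote its average by $\langle\cdot\rangle_2$.

Let
$$d^2=\big\langle|x-x^*|^2\mathbf 1_{\mathcal B}(q)\big\rangle_* ,$$
where $x$ results from the benchmark's action and $x^*$ from the action of Algorithm 2 in the same state. By (12), (31), (34) and Lemma 5,
$$\mathcal L(\Omega_2)-\theta^*\le\langle e_2\mathbf 1_{\mathcal B}\rangle_2-\langle e_2\mathbf 1_{\mathcal B}\rangle_*-\Lambda^{-1}d^2+\Lambda\delta^2 .\tag{35}$$

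*5. Comparing the two averages.* Let $\mathcal V$ be the class of measurable functions with $|v(q)|\le\delta^{-1}\varepsilon(q)\mathbf 1_{\mathcal B}(q)$. Put
$$\mathcal N=\sup_{v\in\mathcal V}\big|\langle v\rangle_2-\langle v\rangle_*\big|<\infty .$$
For $v\in\mathcal V$, the bound (16) gives
$$|\nabla\bar v(x)|\le\int|v(a)|\,|\nabla\psi(a-x)|\,da\le M\int_0^{\ell^2}\frac{da}{\max\{a,\sqrt\delta\}}\lesssim1 .$$
By Lemma 2(a), $z=\mathcal Pv$ is bounded by $\Lambda(1+|x|)^3$ and is $\Lambda$-Lipschitz on $\mathcal B$, uniformly in $v$. Define
$$v^+(q)=\mathbf 1_{\mathcal B}(q)\big[\mathbb Ez(x^*)-\mathbb Ez(x^0(q,g))\big].$$
By (17) and (34), $|v^+|\lesssim\delta^{1/4}$. Since $\delta^{-1}\varepsilon(q)\ge\ell^{-2}$ on $\mathcal B$, it follows that $v^+\in\Lambda\delta^{1/4}\mathcal V$.

Apply (30) to both averages and subtract. Up to negligible terms,
$$\langle v\rangle_2-\langle v\rangle_*=\langle v^+\rangle_2-\langle v^+\rangle_*-\big\langle(z(x)-z(x^*))\mathbf 1_{\mathcal B}(q)\big\rangle_* .$$
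The last term is at most $\Lambda d$ in absolute value. Taking the supremum over $v$,
$$\mathcal N\le\Lambda\delta^{1/4}\mathcal N+\Lambda d+\delta^2 .$$
Hence $\mathcal N\lesssim d+\delta^2$ for small $\delta$.

Finally, $e_2\mathbf 1_{\mathcal B}\in\Lambda\delta\mathcal V$ by (34). So (35) gives
$$\mathcal L(\Omega_2)-\theta^*\le\Lambda\delta d-\Lambda^{-1}d^2+\Lambda\delta^2 .$$
The maximum of the right side over $d\ge0$ is $\tilde O(\delta^2)$. This proves Theorem 2(b). ∎
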